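# How Small Can the Weights of a Parallel Extragradient Method Be? Sharp Thresholds under an Interior Solution and an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parallel extragradient method of Jolaoso and Aphane projects onto a half-space defined by a convex combination of cuts with weights $\beta_n^i$. We ask how fast these weights may vanish. We study a version without viscosity, for Hölder continuous pseudomonotone operators and demicontractive mappings in a Hilbert space $H$. Suppose that the solution set contains a ball of radius $r$ centred at distance $R$ from the starting point, and that each member of the system satisfies an error bound of order $q\ge1$. Put $m=\min\{\dim H,\lfloor R^2/r^2\rfloor\}$. For arbitrary weights, the number of steps of length at least $\epsilon$ is $O(\log^m(1/\epsilon))$ if $q=1$ and $O(\epsilon^{-(1-q^{-m})})$ if $q>1$. As a result, summable weights are admissible. If $q=1$, the iterates converge strongly to a solution whenever $\log(1/\beta_n^i)=o(n^{1/m})$. If $q>1$ and the operators are Lipschitz continuous, it suffices that $n^{2/(1-q^{-m})}\beta_n^i\to\infty$. Examples with monotone Lipschitz operators show that these results are sharp for every $m$ and $q$, and that the interior solution is needed.

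**Keywords:** extragradient method; variational inequalities; common fixed point; surrogate half-space; vanishing weights; error bound

**MSC:** 65K15; 47J25; 90C25

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A:C\to H$, we write $VI(C,A)$ for the set of $x^*\in C$ such that $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. Jolaoso and Aphane [1] studied the following problem.

**Problem 1.** *Given pseudomonotone operators $A_1,\dots,A_N$ and demicontractive mappings $T_1,\dots,T_M$, put $Z_i=VI(C,A_i)$ and $Z_{N+j}=Fix(T_j)$. Find a point of*
$$Sol=C\cap Z_1\cap\dots\cap Z_{N+M}.$$

When the projections onto the sets $Z_i$ are available, the basic parallel method is
$$x_{n+1}=\sum_i\beta_n^iP_{Z_i}x_n,\qquad \beta_n^i\ge0,\quad\sum_i\beta_n^i=1. \tag{1}$$
Aharoni and Censor [2] proved that, in finite dimensions, it converges to a common point provided that
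$$\sum_n\beta_n^i=\infty\quad\text{for every } i. \tag{2}$$
See [3] for Hilbert space versions. Condition (2) is essential for (1) even when the intersection has interior. Indeed, for $Z_1=(-\infty,1]$, $Z_2=(-\infty,0]$ and $x_1=1$ one has $x_{n+1}=(1-\beta_n^2)x_n$.

Pierra [4] introduced an extrapolated form of (1), which was developed in [5–8]. The conditions on the weights that we know from this literature require a positive lower bound on suitable weights or the divergence of a series of weights.

The method of [1] belongs to this family. An Armijo search of the type used in [9] produces affine functions $h_n^i$ that are nonpositive on $Z_i$, and the iterate is projected onto
$$D_n=\Big\{x\in H:\sum_i\beta_n^ih_n^i(x)\le0\Big\}. \tag{3}$$
In [1] the weights are only required to be positive, although the passage from formula (23) there to the individual residuals needs them to stay away from zero. This suggests the question: *how small can the weights in (3) be?*

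The set $D_n$ is unchanged when all weights are multiplied by the same positive number. So a lightly weighted member takes over once the others are nearly solved. Its step may disturb the others, which must then be repaired, and these repairs can be nested. The question is how deep the nesting can go.

Two lines of work are close to ours. De Pierro and Iusem [10] and Kolobov, Reich and Zalas [11] obtain finite convergence from an interior solution by adding prescribed overrelaxations that decay more slowly than any geometric sequence. In [11] the active weights are bounded below and the control is intermittent. Güntürk and Thao [12] count the long steps of relaxed projections taken in arbitrary order. For $N$ innately regular linear subspaces, they show that the decreasing rearrangement of the step lengths is $O(\exp(-cn^{1/N}))$. Bauschke and Tung [13] extended the summability of all positive powers of the step lengths to polyhedral cones, and showed that it fails for a line and a convex set in the plane. We take the idea of counting long steps from [12], but our argument is different.

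Our contributions, under an interior solution and an error bound (Assumption 1), are as follows.

- We bound the number of long steps for arbitrary weights and general convex solution sets. The exponent is governed by $m=\min\{\dim H,\lfloor R^2/r^2\rfloor\}$, however many operators there are (Theorem 1).
- We replace (2) by a condition that admits summable weights. Under a linear error bound it admits weights as small as $\exp(-o(n^{1/m}))$ (Theorem 2).
- We obtain a bound of Güntürk–Thao type for any finite family of closed convex sets whose intersection has interior (Corollary 2).
- For Lipschitz operators, we prove that the exponents in Theorems 1 and 2 are optimal (Theorem 3).

## 2. Preliminaries

We write $B(p,r)$ for the closed ball. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad(x\in H,\ y\in C). \tag{4}$$

**Definition 1.** *An operator $A:C\to H$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. A mapping $T:H\to H$ with a fixed point is $\kappa$-demicontractive, where $\kappa<1$, if*
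$$\|Tx-z\|^2\le\|x-z\|^2+\kappa\|x-Tx\|^2\qquad(x\in H,\ z\in Fix(T)).$$

We allow $\kappa<0$, so metric projections are $(-1)$-demicontractive. Expanding the square gives
$$\langle x-Tx,\,x-z\rangle\ge\tfrac{1-\kappa}{2}\|x-Tx\|^2. \tag{5}$$
A point $z$ satisfies (5) for all $x$ exactly when $Tz=z$. Hence $Fix(T)$ is closed and convex.

The next lemma is a stable form of two classical facts: pairwise obtuse vectors in an open half-space are linearly independent, and their number obeys the perceptron bound [14].

**Lemma 1.** *Let $\gamma>0$ and $0<\eta<\gamma^2$. Suppose that $u_1,\dots,u_k,e\in B(0,1)$ satisfy $\langle u_j,e\rangle\ge\gamma$ for all $j$ and $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$. Then $k\le\dim H$ and $k\gamma^2\le1+(k-1)\eta$.*

**Proof.** The second assertion follows from $k^2\gamma^2\le\|\sum_j u_j\|^2\le k+k(k-1)\eta$.

A nontrivial linear relation can be written as $v=\sum_{j\in P}c_ju_j=\sum_{j\in Q}c_ju_j$, where $P$ and $Q$ are disjoint, $c_j>0$, and $S=\sum_Pc_j$ is positive and at least $\sum_Qc_j$. Then $\gamma^2S^2\le\|v\|^2\le\eta S^2$, which is impossible. So the $u_j$ are independent. □

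## 3. Algorithm and Convergence Analysis

**Assumption 1.**

*(A1) Each $A_i:C\to H$ is pseudomonotone and Hölder continuous on bounded sets, with exponent $\nu\in(0,1]$.*

*(A2) Each $T_j:H\to H$ is $\kappa_j$-demicontractive.*

*(A3) $Sol$ contains a ball $B(p,r)$ with $r>0$.*

*(A4) There is $q\ge1$ such that, on each bounded subset of $C$, the residuals*
$$\pi_i(x)=\|x-P_C(x-A_ix)\|^{1/\nu},\qquad \pi_{N+j}(x)=\|x-T_jx\|$$
*satisfy $\pi_i(x)\ge\mu\operatorname{dist}(x,Z_i)^q$ for some $\mu>0$ and all $1\le i\le N+M$.*

Condition (A3) is standard for feasibility problems. It is restrictive for variational inequalities, since it forces each $A_i$ to vanish on the ball. As an illustration of (A1) and (A4), let $C=H$ and let $A_i$ be the gradient of $\operatorname{dist}(\cdot,Z_i)^{1+s}$ for a closed convex set $Z_i$. Then $(\nu,q)=(s,1)$ for $0<s\le1$, and $(\nu,q)=(1,s)$ for $s\ge1$.

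> **Algorithm 1.**
>
> **Initialization:** Choose $\sigma,\rho\in(0,1)$, $x_1\in C$, and weights $\beta_n^i\ge0$ with $\sum_{i=1}^{N+M}\beta_n^i=1$.
>
> **Step 1.** For $i\le N$, compute $\theta_n^i=x_n-P_C(x_n-A_ix_n)$. If $\theta_n^i=0$, put $h_n^i=0$. Otherwise let $z_n^i=x_n-\rho^l\theta_n^i$, where $l\ge0$ is the least integer such that
> $$\langle A_iz_n^i,\theta_n^i\rangle\ge\tfrac\sigma2\|\theta_n^i\|^2, \tag{6}$$
> and put $h_n^i(x)=\langle A_iz_n^i,x-z_n^i\rangle$.
>
> **Step 2.** For $j\le M$, put
> $$h_n^{N+j}(x)=\langle x_n-T_jx_n,\,x-x_n\rangle+\tfrac{1-\kappa_j}{2}\|x_n-T_jx_n\|^2.$$
>
> **Step 3.** With $D_n$ as in (3), compute $w_n=P_{D_n}x_n$ and $x_{n+1}=P_Cw_n$.

**Remark 1.** Algorithm 1 differs from Algorithm 3 of [1] in four ways. Each operator has its own exponent $l$. The mappings $T_j$ enter through cuts. The iterate is returned to $C$, so that the trial points lie in $C$. Finally, the viscosity term is omitted, since (A3) already gives strong convergence. All our results concern this version.

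We assume $x_1\notin Sol$, since otherwise the sequence is constant. Put
$$R=\|x_1-p\|,\qquad K=R/r>1,\qquad m=\min\{\dim H,\lfloor K^2\rfloor\},$$
and, for $0<\epsilon\le1$,
$$\Phi(\epsilon)=\begin{cases}(1+\log(1/\epsilon))^m,&q=1,\\ \epsilon^{-(1-q^{-m})},&q>1.\end{cases}$$

The following condition on the weights is used only in Theorem 2.

**Assumption 2.** *For every $i$,*
$$\limsup_{\epsilon\downarrow0}\ \frac{\#\{n:\beta_n^i\ge\epsilon\}}{\Phi(\epsilon^{1-\nu/2})}=\infty.$$

Assumption 1 is in force for the rest of this section. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that may depend on the problem data, $x_1$, $p$, $r$, $\sigma$ and $\rho$, but not on $n$, $\epsilon$ or the weights.

Let $h_n=\sum_i\beta_n^ih_n^i$, and let $g_n^i$ and $g_n$ be the gradients of $h_n^i$ and $h_n$. Put
$$\Delta_n=\|x_n-w_n\|,\qquad s_n=\sum_{k<n}\Delta_k.$$
The first lemma is the usual consequence of Fejér monotonicity with respect to a ball (see [3]).

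**Lemma 2.** *Algorithm 1 is well defined. Each $h_n^i$ is nonpositive on $Z_i$, and $h_n^i(x_n)>0$ if $x_n\notin Z_i$. For $k\le n$,*
$$\|x_k-x_n\|\le s_n-s_k,\qquad \|x_k-p\|^2-\|x_n-p\|^2\ge2r(s_n-s_k). \tag{7}$$
*In particular, $x_n\in B(p,R)$, $\sum_n\Delta_n\le R^2/(2r)$, and $\{x_n\}$ converges strongly.*

**Proof.** Since $x_n\in C$, (4) gives $\langle A_ix_n,\theta_n^i\rangle\ge\|\theta_n^i\|^2$. By continuity, the search (6) terminates. As $z_n^i\in C$, pseudomonotonicity gives $h_n^i\le0$ on $Z_i$, and (6) gives $h_n^i(x_n)>0$. For the mappings $T_j$, both facts follow from (5) and the definition of the cut. Hence $B(p,r)\subset D_n$.

If $\Delta_n>0$, then
$$x_n-w_n=\Delta_n\,g_n/\|g_n\|,\qquad \Delta_n=h_n(x_n)/\|g_n\|.$$
The inclusion $B(p,r)\subset D_n$ means that $\langle g_n/\|g_n\|,x_n-p\rangle\ge\Delta_n+r$. Therefore
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2\le\|x_n-p\|^2-2r\Delta_n.$$
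This also holds when $\Delta_n=0$. Moreover, $\|x_{n+1}-x_n\|\le\Delta_n$. Summing gives (7). □

For $x_n\notin Z_i$, define the unit normal and the depth of the cut by
$$e_n^i=g_n^i/\|g_n^i\|,\qquad d_n^i=h_n^i(x_n)/\|g_n^i\|.$$
For $x_n\in Z_i$ we have $h_n^i=0$, and we put $e_n^i=0$ and $d_n^i=0$.

**Lemma 3.** *For all $n$ and $i$,*
$$d_n^i\gtrsim\pi_i(x_n),\qquad \Delta_n\gtrsim\big(\beta_n^i\,\pi_i(x_n)^2\big)^{1-\nu/2}. \tag{8}$$

**Proof.** We first show that
$$d_n^i\gtrsim\pi_i(x_n),\qquad h_n^i(x_n)\gtrsim\pi_i(x_n)^2,\qquad \|g_n^i\|\lesssim h_n^i(x_n)^{\nu/2}. \tag{9}$$
For a mapping $T_j$ this is immediate, because (5) gives $\|x_n-T_jx_n\|\le2R/(1-\kappa_j)$.

Let $i\le N$ and $x_n\notin Z_i$. Drop the indices, and put $y=x-\theta$ and $\zeta=\|x-z\|$. All trial points lie in a fixed bounded set, on which $A$ is bounded and has a Hölder constant $L>0$.

By pseudomonotonicity, $\langle Ax,x-u\rangle\ge0$ for $u\in B(p,r)$. By (4), $\langle Ax,y-p\rangle\le\langle\theta,y-p\rangle$. Hence
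$$r\|Ax\|\le\langle Ax,x-p\rangle\le\langle Ax,\theta\rangle+\langle\theta,y-p\rangle\lesssim\|\theta\|.$$

The test (6) is passed whenever $L(\rho^l\|\theta\|)^\nu\le\|\theta\|/2$. Thus
$$\zeta\ge\min\big\{\|\theta\|,\ \rho(\|\theta\|/2L)^{1/\nu}\big\}\gtrsim\|\theta\|^{1/\nu}=\pi(x).$$
It follows that $\|Az\|\le\|Ax\|+L\zeta^\nu\lesssim\zeta^\nu$. Also, (6) gives $h(x)\ge\frac\sigma2\zeta\|\theta\|\ge\frac\sigma2\zeta^2$. These inequalities yield the last two estimates in (9), as well as $d\gtrsim\zeta^{1-\nu}\|\theta\|\gtrsim\pi(x)$.

Finally, (9) and concavity give
$$\|g_n\|\lesssim\sum_i\beta_n^i\,h_n^i(x_n)^{\nu/2}\le h_n(x_n)^{\nu/2}.$$
Hence $\Delta_n\gtrsim h_n(x_n)^{1-\nu/2}$. Since $h_n(x_n)\ge\beta_n^ih_n^i(x_n)$, this proves (8). □

By (A4) and (8), there is $\tau>0$, independent of the weights, such that
$$\operatorname{dist}(x_n,Z_i)\le\tau\,(d_n^i)^{1/q}\qquad\text{for all } n,i. \tag{10}$$

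**Lemma 4.** *If $\Delta_n>0$, there are numbers $\lambda_n^i\ge0$ such that*
$$x_n-w_n=\sum_i\lambda_n^ie_n^i,\qquad\sum_i\lambda_n^i\le K\Delta_n,\qquad\sum_i\lambda_n^id_n^i=\Delta_n^2. \tag{11}$$
*Moreover, $\langle e_n^i,y-x_n\rangle\le\operatorname{dist}(y,Z_i)$ for all $y\in H$.*

**Proof.** Take $\lambda_n^i=\Delta_n\beta_n^i\|g_n^i\|/\|g_n\|$. The two equalities are then immediate. For $y'\in Z_i$ we have $\langle e_n^i,y'-x_n\rangle\le0$, which implies the last assertion. If $e_n^i\ne0$, it also gives $\langle e_n^i,x_n-p\rangle\ge r$. Therefore
$$r\sum_i\lambda_n^i\le\langle x_n-w_n,x_n-p\rangle\le R\Delta_n.\qquad\square$$

We now decompose the trajectory according to the length $s_n$. For $0<\ell_0\le\min\{1,r\}$ and $\Lambda\ge1$, put
$$\gamma=(r-\ell_0/2)/R,\qquad\eta=(K+3)/\Lambda.$$
Fix $\ell_0$ small, and then $\Lambda$ large, so that $\eta<\gamma^2$ and, in the case $m=\lfloor K^2\rfloor$, also $(m+1)\gamma^2>1+m\eta$. This is possible because $\lfloor K^2\rfloor+1>K^2$. With this choice, no $m+1$ vectors satisfy the hypotheses of Lemma 1.

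A *dyadic interval* is a set $J=[k\ell,(k+1)\ell)$, where $\ell=2^{-j}\ell_0$ and $j,k\ge0$ are integers. An index $n$ is *active in $J$* if $\Delta_n>0$ and $s_n\in J$. Distinct active indices have distinct values $s_n$. We call $J$ *occupied* if it has an active index, and we denote the first one by $t_J$. For an occupied interval $J$ of length $\ell$, put
$$\delta(\ell)=\tau(\Lambda\ell)^{1/q}+\ell,\qquad I(J)=\{i:\operatorname{dist}(x_{t_J},Z_i)\le\delta(\ell)\}.$$

**Definition 2.** *Let $J\subset J'$ be occupied dyadic intervals, and let $\ell$ be the length of $J$. We say that $J$ is late in $J'$ if some index $k$ active in $J'$, called a witness, satisfies*
$$\operatorname{dist}(x_k,Z_i)\le\delta(\ell)\ \text{ for all } i\in I(J),\qquad s_{t_J}-s_k\ge\Lambda\delta(\ell).$$

Thus $J$ is late if the members that are nearly solved in $J$ were already nearly solved together much earlier.

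**Lemma 5.** *The number of occupied dyadic intervals $J\subset J'$ of length $\ell$ that are not late in $J'$ is $\lesssim\ell^{1/q-1}$.*

**Proof.** Fix a set $I$ that occurs as $I(J)$. Let $k$ be the first index active in $J'$ such that $\operatorname{dist}(x_k,Z_i)\le\delta(\ell)$ for all $i\in I$. If $I(J)=I$ and $J$ is not late, then $0\le s_{t_J}-s_k<\Lambda\delta(\ell)$. At most $\Lambda\delta(\ell)/\ell+2$ intervals of length $\ell$ have this property, and there are at most $2^{N+M}$ sets $I$. □

**Lemma 6.** *Let $J$ be late in $J'$ with witness $k$, and let $t<n$ be active in $J$. Then*
$$\langle x_t-x_n,\ x_k-x_n\rangle\le\eta\,(s_n-s_t)(s_n-s_k). \tag{12}$$

**Proof.** Let $\ell$ be the length of $J$, and put $S=s_n-s_k$. Then $\ell\le\delta(\ell)\le S/\Lambda$. Fix $j$ with $t\le j<n$ and $\Delta_j>0$. By (7), $\|x_k-x_j\|\le S$. Each of $\Delta_j$, $\|x_j-x_{t_J}\|$ and $\|x_j-x_n\|$ is less than $\ell$.

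If $i\notin I(J)$, then $\operatorname{dist}(x_j,Z_i)>\tau(\Lambda\ell)^{1/q}$, so $d_j^i>\Lambda\ell$ by (10). The last identity in (11) now gives
$$\sum_{i\notin I(J)}\lambda_j^i\le\frac{\Delta_j^2}{\Lambda\ell}\le\frac{\Delta_j}{\Lambda}.$$
If $i\in I(J)$, Lemma 4 gives $\langle e_j^i,x_k-x_j\rangle\le\delta(\ell)$. Hence
$$\langle x_j-w_j,\,x_k-x_j\rangle\le K\Delta_j\delta(\ell)+\Delta_jS/\Lambda\le(K+1)\Delta_jS/\Lambda.$$

Next, $x_k\in C$ and $\|w_j-x_{j+1}\|\le\Delta_j$. By (4),
$$\langle w_j-x_{j+1},\,x_k-x_j\rangle\le\langle w_j-x_{j+1},\,x_{j+1}-x_j\rangle\le\Delta_j^2\le\Delta_jS/\Lambda.$$
Finally,
$$\langle x_j-x_{j+1},\,x_j-x_n\rangle\le\Delta_j\ell\le\Delta_jS/\Lambda.$$
Adding the three estimates, we obtain $\langle x_j-x_{j+1},x_k-x_n\rangle\le\eta\Delta_jS$. Steps with $\Delta_j=0$ do not move the iterate, so summation over $j$ gives (12). □

Say that the occupied dyadic intervals of length $\ell_0$ have *generation* $0$. An interval has generation $j\ge1$ if it is late in some interval of generation $j-1$.

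**Lemma 7.** *An interval of generation $m$ has at most one active index.*

**Proof.** Let $J_0\supset\dots\supset J_m$, where $J_0$ has length $\ell_0$ and $J_j$ is late in $J_{j-1}$ with witness $k_j$. Suppose that $k_{m+1}<n$ are both active in $J_m$. Put
$$e=\frac{x_n-p}{R},\qquad S_j=s_n-s_{k_j}\in(0,\ell_0),\qquad u_j=\frac{x_{k_j}-x_n}{S_j}\quad(1\le j\le m+1).$$
By (7), these vectors lie in $B(0,1)$, and
$$2\langle x_{k_j}-x_n,x_n-p\rangle=\|x_{k_j}-p\|^2-\|x_n-p\|^2-\|x_{k_j}-x_n\|^2\ge2rS_j-S_j^2.$$
Thus $\langle u_j,e\rangle\ge\gamma$.

If $j<j'$, then $k_{j'}<n$ are both active in $J_{j'-1}\subset J_j$. Lemma 6 gives $\langle u_{j'},u_j\rangle\le\eta$. So $m+1$ vectors satisfy the hypotheses of Lemma 1, contrary to our choice of $\ell_0$ and $\Lambda$. □

We can now prove the main results.

**Theorem 1.** *Under Assumption 1, for every choice of weights and every $\epsilon\in(0,1]$,*
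$$\#\{n:\Delta_n\ge\epsilon\}\lesssim\Phi(\epsilon).$$

**Proof.** Let $\mathcal N(J)$ be the number of indices $n$ active in $J$ with $\Delta_n\ge\epsilon$. If $J$ has length $\ell$, then $\mathcal N(J)\le1+\ell/\epsilon$, and $\mathcal N(J)\le1$ when $\ell\le\epsilon$. Let $F_j$ be the larger of $1$ and the supremum of $\mathcal N(J)$ over intervals of generation $m-j$. Lemma 7 gives $F_0=1$.

Let $1\le j\le m$, and let $J'$ have generation $m-j$ and length greater than $\epsilon$. It is not late in itself. Bisect it repeatedly, stopping at every interval that is unoccupied, is late in $J'$, or has length at most $\epsilon$.

A terminal interval $J$ has length $\ell>\epsilon/2$ and satisfies $\mathcal N(J)\le\min\{3\ell/\epsilon,F_{j-1}\}$. Its parent is occupied and is not late in $J'$. By Lemma 5, the number of terminal intervals of length $\ell$ is $\lesssim\ell^{1/q-1}$. Therefore
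$$F_j\lesssim1+\sum_{\epsilon/2<\ell\le\ell_0}\ell^{1/q-1}\min\{\ell/\epsilon,\,F_{j-1}\}, \tag{13}$$
where the sum is over dyadic lengths.

If $q=1$, then (13) gives $F_j\lesssim(1+\log(1/\epsilon))F_{j-1}$, and so $F_m\lesssim\Phi(\epsilon)$.

If $q>1$, we show by induction that $F_j\lesssim\epsilon^{q^{-j}-1}$. This holds for $j=0$. Put $b=q^{-(j-1)}$ and split the sum in (13) at $\epsilon^b$. Both parts are geometric sums, and
$$F_j\lesssim1+\epsilon^{-1}\sum_{\ell\le\epsilon^b}\ell^{1/q}+\epsilon^{b-1}\sum_{\ell>\epsilon^b}\ell^{1/q-1}\lesssim\epsilon^{b/q-1}.$$
Again $F_m\lesssim\Phi(\epsilon)$.

By Lemma 2, there are at most $1+R^2/(2r\ell_0)$ intervals of generation $0$. This completes the proof. □

**Theorem 2.** *Under Assumptions 1 and 2, $\{x_n\}$ converges strongly to a point of $Sol$. Assumption 2 holds in each of the following cases:*

*(a) $q=1$ and $\log(1/\beta_n^i)=o(n^{1/m})$ for every $i$;*

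*(b) $q=1$ and, for every $i$, $\sum_n(\beta_n^i)^{a}=\infty$ for some $a>0$;*

*(c) $q>1$ and $n^\alpha\beta_n^i\to\infty$ for every $i$, where*
$$\alpha=\frac{2}{(2-\nu)(1-q^{-m})}>1.$$

**Proof.** By Lemma 2, $x_n\to\bar x\in C$. Suppose that $\bar x\notin Z_i$. Since $Z_i$ is closed, (A4) shows that $\pi_i(x_n)$ is eventually bounded away from zero. By (8), there is $c\in(0,1]$ such that $\Delta_n\ge c(\beta_n^i)^{1-\nu/2}$ for large $n$. Theorem 1 then gives
$$\#\{n:\beta_n^i\ge\epsilon\}=O\big(\Phi(\epsilon^{1-\nu/2})\big), \tag{14}$$
which contradicts Assumption 2. Hence $\bar x\in Sol$.

It remains to show that (14) is impossible in the three cases.

In case (a), fix $b>0$. For large $T$, all indices in $[T/2,T]$ satisfy $\beta_n^i\ge\exp(-bT^{1/m})$. Then (14) gives $T=O((1+bT^{1/m})^m)$ with a constant independent of $b$. This is false for small $b$.

In case (b), summing (14) over $\epsilon=2^{-k}$ shows that $\sum_n(\beta_n^i)^a<\infty$ for every $a>0$.

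In case (c), we have $\Phi(\epsilon^{1-\nu/2})=\epsilon^{-1/\alpha}$. For any $b>0$ and large $T$, all indices in $[T/2,T]$ satisfy $\beta_n^i\ge bT^{-\alpha}$. Then (14) gives $T=O(b^{-1/\alpha}T)$, which is false for large $b$. □

Under a linear error bound, an imbalance in the weights therefore has only a polylogarithmic cost.

**Corollary 1.** *Let Assumption 1 hold with $q=1$, and suppose that $\beta_n^i\ge b>0$ for all $n$ and $i$. For $\epsilon\in(0,1]$, the number of iterations with $\max_i\pi_i(x_n)\ge\epsilon$ is $\lesssim(1+\log(1/(b\epsilon)))^m$, with a constant independent of $b$.*

**Proof.** By (8), each such iteration has $\Delta_n\gtrsim b\epsilon^2$. Apply Theorem 1. □

**Corollary 2.** *Let $Z_1,\dots,Z_M$ be closed convex sets containing $B(p,r)$, and let $x_{n+1}=P_{Z_{i_n}}x_n$ with arbitrary indices $i_n$. Then*
$$\#\{n:\|x_{n+1}-x_n\|\ge\epsilon\}\lesssim(1+\log(1/\epsilon))^m\qquad(0<\epsilon\le1).$$
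*In particular, $\sum_n\|x_{n+1}-x_n\|^a<\infty$ for every $a>0$.*

**Proof.** Apply Theorem 1 with $C=H$, $N=0$, $T_j=P_{Z_j}$, $\kappa_j=-1$, $\nu=q=1$ and $\beta_n^{i_n}=1$. □

## 4. Examples

We analyse two families of trajectories exactly. Both use $C=H$ and $M=0$, with arbitrary $\sigma,\rho\in(0,1)$ and strictly positive weights. The first family shows that the exponents in Section 3 are attained.

**Theorem 3.** *Let $q\ge1$, and let $m$ be an integer with $1\le m\le\dim H$. There are $m+1$ monotone Lipschitz operators, a starting point and a ball that satisfy Assumption 1 with $\nu=1$, the given $q$, and $\lfloor K^2\rfloor=m$. There are also weights for which the limit of $\{x_n\}$ is not a solution, although for some $c>0$ and all $n,i$,*
$$\Delta_n\ge c\,\omega_n,\qquad\beta_n^i\ge c\,\omega_n^2,\qquad\text{where}\quad\omega_n=\begin{cases}\exp(-n^{1/m}/c),&q=1,\\ n^{-1/(1-q^{-m})},&q>1.\end{cases}$$

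Thus, for $\nu=1$, the order of $\Phi$ in Theorem 1 is optimal. In Theorem 2, the symbol $o$ in (a) cannot be replaced by $O$, and the divergence in (c) cannot be replaced by a positive lower bound.

**Proof.** *The system.* Choose unit vectors $a_1,\dots,a_m$ with $\langle a_i,a_k\rangle=-m^{-2}$ for $i\ne k$. They exist because this Gram matrix is diagonally dominant. Put
$$a=\sum_{k=1}^ma_k,\qquad\chi=\langle a,a_k\rangle=1-\frac{m-1}{m^2}\in\Big(\frac{m}{m+1},1\Big],\qquad a_0=\frac{a}{\|a\|}.$$
Then $\|a\|^2=m\chi$. Define
$$v_0(x)=\langle a_0,x\rangle+1,\qquad v_k(x)=\langle a_k,x\rangle\quad(1\le k\le m),$$
and
$$\phi(v)=\frac1{2q}\big(\min\{\max\{v,0\},1\}\big)^q,\qquad A_kx=\phi(v_k(x))\,a_k\quad(0\le k\le m).$$
The function $\phi$ is nondecreasing, $\frac12$-Lipschitz and at most $\frac12$. Hence the $A_k$ are monotone and Lipschitz, $Z_k=\{v_k\le0\}$, and (A4) holds with exponent $q$.

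Start at $x_1=a/(m\chi)$, so that $v_k(x_1)=1/m$ for $k\ge1$. For large $t$, the ball with centre $p=-ta$ and radius $r=t\chi-1$ lies in $Sol$. As $t\to\infty$, $K^2$ decreases to $m/\chi\in[m,m+1)$. So $\lfloor K^2\rfloor=m$ for large $t$.

*One step.* Since $\phi(v-\phi(v))\ge\phi(v)/2$, the test (6) is passed with $l=0$. At the current iterate, the $k$th cut therefore has depth $d^k=\phi(v_k)$ and gradient $G_ka_k$, where $d^k/2\le G_k\le d^k$.

Let $1\le i\le m$ and $v_i>0$. An *$i$-step* uses weights proportional to $1$ for $A_i$ and to $b\,(d^i)^2$ for each other operator, where $b\in(0,1)$ is a constant. Up to a common positive factor,
$$g_n=G_i(a_i+\xi),\qquad h_n(x_n)=G_id^i(1+\xi'),\qquad\|\xi\|,\ |\xi'|\le mb.$$
Fix $b$ small, depending only on $m$, so that
$$x_{n+1}=x_n-d^i(a_i+\xi''),\qquad\|\xi''\|\le\frac1{2m^2}.$$
Writing $F(v)=v-\frac32\phi(v)$, we obtain
$$v_i(x_{n+1})\ge F(v_i(x_n)),\qquad v_k(x_{n+1})\ge v_k(x_n)+\frac{d^i}{2m^2}\quad(1\le k\le m,\ k\ne i). \tag{15}$$

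The function $F$ is increasing, and $v/4\le F(v)\le v$ for $v\ge0$. Moreover, $\sum_{k\ge1}v_k=\langle a,\cdot\rangle$ decreases at each step, because $|\langle a,\xi''\rangle|\le\frac12<\chi$. Hence, along any sequence of such steps, $v_1,\dots,v_m$ stay in $(0,1]$ and $v_0\ge1$. In particular, the limit is not in $Z_0$.

*The order of the steps.* We proceed in phases $j=1,2,\dots$. In phase $j$, put $L_k=\lceil j^{q^{m-k}}\rceil$. Let the block $W_1$ be a single $1$-step. For $k<m$, let $W_{k+1}$ be one $(k+1)$-step followed by $L_k$ copies of $W_k$. Phase $j$ consists of one block $W_m$.

Put $Q=1+q+\dots+q^{m-1}$. Phase $j$ has at least $L_1\cdots L_{m-1}\ge j^{Q-1}$ steps. Hence every index $n$ in phase $j$ satisfies
$$n\gtrsim j^Q. \tag{16}$$

*The depths.* Suppose that $v_k\ge u>0$ at some moment. By (15), after at most $L$ further $k$-steps and any number of other steps, $v_k$ is at least the $L$-fold iterate $F^L(u)$. If $q=1$, then $F^L(u)=4^{-L}u$. If $q>1$, then $F(v)^{1-q}\le v^{1-q}+c_q$ on $(0,1]$ for a constant $c_q$, and so
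$$F^L(u)\ge(u^{1-q}+c_qL)^{-1/(q-1)}.$$

We claim that, at every $k$-step of phase $j$,
$$v_k\ge e^{-O(j)}\ \text{ if } q=1,\qquad v_k\gtrsim j^{-q^{m-k}/(q-1)}\ \text{ if } q>1. \tag{17}$$
For $k=m$, take $u=1/m$ and $L=j$. Suppose that (17) holds for $k+1$. By (15), the latest $(k+1)$-step left $v_k$ at least $u$, where $u=e^{-O(j)}$ if $q=1$, and $u$ is a constant multiple of $j^{-q^{m-k}/(q-1)}$ if $q>1$. At most $L_k\le2j^{q^{m-k}}$ further $k$-steps have occurred since then. The bounds on $F^L$ now give (17) for $k$.

Consequently, at every $i$-step of phase $j$ we have $d^i\ge e^{-O(j)}$ if $q=1$, and $d^i\gtrsim j^{-q^m/(q-1)}$ if $q>1$. Here $Q=m$ in the first case and $(q-1)Q=q^m-1$ in the second. By (16), $d^i\gtrsim\omega_n$ when $c$ is small. Finally, $\Delta_n\ge d^i/2$, and each weight is $\gtrsim(d^i)^2$. □

The second family shows that, without (A3), summable weights can fail even for linear operators with linear error bounds.

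**Example 1.** Let $H=\mathbb R^2$, $A_1(\xi,\upsilon)=(\xi/2,0)$ and $A_2(\xi,\upsilon)=(0,\upsilon/2)$, so that $Sol=\{0\}$. Let $\{\epsilon_n\}$ be any positive nonincreasing sequence with $\sum_n\epsilon_n\le1/800$, and start at $(\sqrt{\epsilon_1},1)$. The test (6) is passed with $l=0$. If the weights are proportional to $1$ and $b$, then
$$\xi_{n+1}=(1-\lambda)\xi_n,\qquad\upsilon_{n+1}=(1-\lambda b)\upsilon_n,\qquad\lambda=\frac{\xi_n^2+b\upsilon_n^2}{2(\xi_n^2+b^2\upsilon_n^2)}.$$

Suppose that $\xi_n^2=\epsilon_n$ and $\frac12\le\upsilon_n\le1$. Then $\lambda\le1$ for $b=\epsilon_n$, and $\lambda\ge2$ for $b=20\epsilon_n$. Choose $b$ between these values so that $\lambda=1+\sqrt{\epsilon_{n+1}/\epsilon_n}$. This gives $\xi_{n+1}^2=\epsilon_{n+1}$ and $\upsilon_n-40\epsilon_n\le\upsilon_{n+1}\le\upsilon_n$.

By induction, $\upsilon_n\ge19/20$ for all $n$. Thus the limit is not a solution, although both weights are at least $\epsilon_n/2$.

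## 5. Conclusions

Under an interior solution and an error bound, the projection onto an averaged half-space tolerates far smaller weights than the average of projections (1). Nested repairs proceed in nearly obtuse directions, so their depth is limited by $\min\{\dim H,\lfloor R^2/r^2\rfloor\}$. This number determines both the count of long steps and the admissible decay of the weights, and the resulting bounds are sharp for Lipschitz operators. We have not determined the optimal exponents for $\nu<1$, or for systems with fewer than $m+1$ members.

## References

1. Jolaoso, L.O.; Aphane, M. An efficient parallel extragradient method for systems of variational inequalities involving fixed points of demicontractive mappings. *Symmetry* **2020**, *12*, 1915.
2. Aharoni, R.; Censor, Y. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. *Linear Algebra Appl.* **1989**, *120*, 165–175.
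3. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
4. Pierra, G. Decomposition through formalization in a product space. *Math. Program.* **1984**, *28*, 96–115.
5. Yang, K.; Murty, K.G. New iterative methods for linear inequalities. *J. Optim. Theory Appl.* **1992**, *72*, 163–185.
6. Kiwiel, K.C. Block-iterative surrogate projection methods for convex feasibility problems. *Linear Algebra Appl.* **1995**, *215*, 225–259.
7. Combettes, P.L. Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections. *IEEE Trans. Image Process.* **1997**, *6*, 493–506.
8. Censor, Y.; Reem, D.; Zaknoon, M. New results related to cutters and to an extrapolated block-iterative method for finding a common fixed point of a collection of them. Preprint, Optimization Online, 2024.
9. Solodov, M.V.; Svaiter, B.F. A new projection method for variational inequality problems. *SIAM J. Control Optim.* **1999**, *37*, 765–776.
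10. De Pierro, A.R.; Iusem, A.N. A finitely convergent "row-action" method for the convex feasibility problem. *Appl. Math. Optim.* **1988**, *17*, 225–235.
11. Kolobov, V.I.; Reich, S.; Zalas, R. Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471, 2021.
12. Güntürk, C.S.; Thao, N.T. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.
13. Bauschke, H.H.; Tung, T.T. The Güntürk–Thao theorem revisited: Polyhedral cones and limiting examples. arXiv:2601.07002, 2026.
14. Novikoff, A.B.J. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 1962; pp. 615–622.
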